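# Undetectable Backdoors in Fully Trained Deep ReLU Networks and the Limit of Robustness Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser, Kim, Vaikuntanathan and Zamir showed that a tampered random initialization can carry a backdoor that no efficient inspection of the weights reveals. Their white-box constructions have one hidden layer, which is never trained. We extend this phenomenon to wide ReLU networks of any fixed depth with all layers trained, assuming the hardness of learning with errors (LWE). Following the analysis of MAML by Wang, Wang, Sun and Li, we treat the trained predictor as a function of its initialization. We construct an initialization that is chosen without seeing the data and is computationally indistinguishable from the Gaussian one. At width $n$ and input dimension $d$, a secret key shifts the trained output at any given input by a chosen amount $\mu$, using a perturbation of norm $\sqrt{|\mu|}\,n^{-1/4}\,\mathrm{poly}(d,\log n)$. Honestly initialized networks have no such perturbations. We also prove that no undetectable initialization improves the exponent $1/4$. Consequently, this exponent determines the largest radius at which the robustness of an honest wide network can be certified in polynomial time.

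## 1. Introduction

A client who outsources training can ask for the initial weights and replay every gradient step. This does not verify that the initial weights were random. Goldwasser et al. [1] turned that gap into a *white-box undetectable backdoor*: the weights look honest to every efficient observer, yet a key holder can change the prediction by slightly changing the input.

Their constructions apply to random feature models, in which the secret sits in a single frozen layer. To our knowledge, later guarantees of indistinguishability from honest training require a frozen layer [2] or an obfuscated model [3]. This leaves the basic case open:

*Can a standard deep network, with all layers trained by gradient descent, carry a white-box undetectable backdoor?*

We answer yes for wide ReLU networks. The starting point is the work of Wang et al. [4] on model-agnostic meta-learning (MAML). They study the *meta-output*, which is the prediction after training viewed as a function of the initialization. In a wide network it is the initial output plus a kernel correction, and a stable Jacobian lets them steer it through the initialization.

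Whoever supplies the initialization faces a problem of the same kind. The client's data form the support set, and the triggered inputs are the queries. Since the kernel correction is almost equal at nearby queries, a narrow spike in the initial output survives training on any well-conditioned support set. It remains to hide such spikes, close to almost every input, in weights that look Gaussian.

The size of the perturbation matters. Random ReLU networks already have adversarial examples at distance about $d^{-1/2}$ from a unit input [5, 6], so a meaningful backdoor must act at a smaller scale. This raises a second question:

*How small can the perturbation of an undetectable backdoor be?*

Our contributions are as follows.

- **Backdoors under End-to-End Training.** Under LWE, we give a data-independent initialization whose backdoor acts at distance $n^{-1/4}\mathrm{poly}(d,\log n)$ at every step of gradient descent (Theorem 1). Honest networks are stable at a radius that depends on $n$ only through logarithms (Theorem 2).
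- **The Optimal Exponent.** No initialization that is indistinguishable from Gaussian achieves a better power of $n$ (Theorem 3). The same exponent separates feasible from infeasible robustness certification for honest networks (Corollary 4).

## 2. Related Works

**Undetectable Backdoors.** The closest work is [1]. It gives white-box constructions for random Fourier features under continuous LWE [7], and for one layer of random ReLU features under a sparse PCA assumption. It also observes that undetectable backdoors obstruct robustness certification, and Corollary 4 uses that argument. Bogdanov, Rosen and Vafa [2] obtain statistical undetectability for deep networks with a frozen, compressing first layer. Their key produces distant inputs with close outputs. Kalavasis et al. [3] treat networks released after obfuscation.

**Meta-Learning and Tangent Kernels.** The analysis in [4] builds on the neural tangent kernel (NTK) [8, 9, 10]. We take from it the meta-output and the plan of controlling it through the Jacobian. Its estimates concern Gaussian weights and a Lipschitz Jacobian, and neither is available here. We prove the required version by counting changed ReLU gates, a technique from [11].

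**Lattices.** We use LWE [12], lattice trapdoors [13, 14], and the dual encryption scheme of Gentry, Peikert and Vaikuntanathan [13]. Averages of cosines that peak near a lattice appear in Aharonov and Regev [15]. The inverse-polynomial correlation between a ReLU and a periodic function underlies hardness results for agnostic learning [16]. We combine these ideas so that an ordinary ReLU layer performs the decryption.

**Robustness Certification.** Exact verification is NP-hard in the worst case [17]. Practical certificates relax the neurons whose sign may change [18], and ours is of this type. Our hardness result is an average-case statement about honest networks, and it applies to all efficient certifiers.

## 3. Preliminaries

**Neural Net Setup.** Fix $L\ge1$ and let $\sigma(u)=\max(u,0)$. The network is

$$g^1=W^1x,\qquad h^\ell=\sigma(g^\ell),\qquad g^{\ell+1}=W^{\ell+1}h^\ell/\sqrt n,\qquad f_\theta(x)=g^{L+1}.$$

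Here $W^1\in\mathbb R^{n\times d}$, the matrices $W^2,\dots,W^L$ are $n\times n$, and $W^{L+1}=a^\top$ with $a\in\mathbb R^n$. The vector $\theta$ collects all weights. The *honest* initialization is $\theta_0\sim\mathcal N(0,I)$.

Asymptotics are in a security parameter $k\to\infty$, with $n$ even and

$$k^2\le d\le n^{1/20},\qquad n\le k^{O(1)}.$$

A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**Training and Meta-Output.** The data are unit vectors $X=(x_1,\dots,x_N)$ and labels $Y\in[-1,1]^N$, chosen independently of $\theta_0$. All layers follow gradient descent on $\frac12\|f_\theta(X)-Y\|^2$, with $\sigma'(0)=0$ and step size $0<\eta\le c/N$ for a small constant $c=c(L)$. The meta-output is $F_t(x)=f_{\theta_t}(x)$.

**Undetectability.** Two random objects are *indistinguishable* if every polynomial-size circuit accepts them with probabilities that differ negligibly. We call $\theta_0$ *pseudo-Gaussian* if it is indistinguishable from $\mathcal N(0,I)$. The full transcript of any efficient training procedure is then indistinguishable from an honest transcript. This is white-box undetectability in the sense of [1].

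We often use the following *transfer principle*: an efficiently decidable event that holds w.o.p. for one of two indistinguishable objects holds w.o.p. for the other. As usual for Gaussian versions of LWE, proofs are written for real numbers, and algorithms are understood to keep polynomially many bits.

**Assumption 1 (LWE).** Let $q\in[n^3,2n^3]$ be prime, let $\alpha=n^{-2}$, and let $s$ be uniform in $\mathbb Z_q^k$. Polynomially many samples $(u,\langle u,s\rangle/q+e \bmod 1)$, with $u$ uniform in $\mathbb Z_q^k$ and $e\sim\mathcal N(0,\alpha^2)$, are indistinguishable from uniform samples in $\mathbb Z_q^k\times\mathbb R/\mathbb Z$.

This is Regev's assumption [12] with polynomial modulus and inverse-polynomial noise.

**Assumption 2 (Conditioning).** The infinite-width NTK matrix of $X$ has least eigenvalue at least $2\lambda$, where $0<\lambda\le1$ and $N/\lambda\le n^{1/20}$.

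We have not optimized the exponent $1/20$.

## 4. Theoretical Results

**Notation.** Constants $C$ depend only on $L$, and $\tilde O$ hides a factor $C\log^Cn$. Let $\mathcal B(R)$ be the closed Euclidean ball of radius $R$ around $\theta_0$. Put

$$\Lambda=\log^2n,\qquad R_*=\Lambda^2N/\lambda,\qquad \mathcal E(R,\varepsilon)=R\,(\varepsilon+R/\sqrt n)^{1/3}.$$

Assumptions 1 and 2 are in force throughout. Lemma 3 shows that gradient descent from any pseudo-Gaussian initialization stays in $\mathcal B(R_*)$ w.o.p.

### 4.1. Backdoors under End-to-End Training

**Theorem 1 (Undetectable Backdoor).** *There are randomized polynomial-time algorithms* Plant *and* Trigger *with the following properties.* Plant *receives no data and returns $\theta_0$ and a key.*

*(a) The initialization $\theta_0$ is pseudo-Gaussian.*

*(b) Fix a unit vector $x$ and an integer $\mu$ with $1\le|\mu|\le n^{1/3}$. W.o.p., $x'=\mathrm{Trigger}(\mathrm{key},x,\mu)$ is a unit vector with*

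$$\|x'-x\|\le\varepsilon_\mu=\tilde O\big(\sqrt{kd|\mu|}\;n^{-1/4}\big),$$

*and, simultaneously for all $R\le\sqrt n$ and $\theta\in\mathcal B(R)$,*

$$f_\theta(x')-f_\theta(x)=\mu+\tilde O\big(|\mu|\varepsilon_\mu+\mathcal E(R,\varepsilon_\mu)\big).$$

*(c) W.o.p., the training loss converges to zero at a linear rate, and*

$$\sup_{t\ge0}\,|F_t(x')-F_t(x)-\mu|\le|\mu|\,n^{-1/50}.$$

A union bound covers all admissible $\mu$ at once, so the key holder may choose $\mu$ after seeing $F_t(x)$. Lemmas 1–3 give $|F_t(x)|=\tilde O(n^{1/20})$. Taking $|\mu|=\lceil2|F_t(x)|\rceil+1$ therefore forces either sign of the output. Part (b) also covers any later fine-tuning that stays in the ball.

**Main Proof Ideas.** Consider one hidden layer. We make the fractional part of each rescaled row $w_i$ an LWE ciphertext, and we correlate the sign of $a_i$ with the phase that it hides. Every sufficiently short integer solution of a system $Az=u \bmod q$ is a decryption key. A trapdoor finds one that points almost in the direction of $x$.

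At $x'=z/\|z\|$, the sign of $a_i$ is then correlated with $\cos(\omega\,w_i\cdot x')$, where $\omega$ is proportional to $\|z\|$. The kink of the ReLU has a Fourier coefficient of order $\omega^{-2}$. The neurons thus add up to a spike of height about $\sqrt n/\omega^2$, which is of constant size for $\omega\approx n^{1/4}$. In a deeper network, a rank-one component that every Gaussian matrix already has carries the spike to the next layer.

**Challenges.** The planted weights are statistically far from Gaussian, so the usual NTK estimates do not apply. Indistinguishability alone says nothing about $x'$, because $x'$ depends on the key. We therefore isolate efficiently checkable conditions at the clean input $x$. They imply, deterministically, that the Jacobian is stable on a whole neighborhood of $(\theta_0,x)$, and that neighborhood contains the trigger.

### 4.2. Optimality and Certification

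Honest networks have no perturbations like those in Theorem 1.

**Theorem 2 (Stability of Honest Networks).** *Let $\theta_0$ be Gaussian. Fix a unit vector $x$ and $\varepsilon\in[1/n,1]$. W.o.p., for all $\theta\in\mathcal B(R_*)$ and $\|\tilde x-x\|\le\varepsilon$,*

$$|f_\theta(\tilde x)-f_\theta(x)|=\tilde O\big(\sqrt d\,\varepsilon+\mathcal E(R_*,\varepsilon)\big).$$

*For $\varepsilon=\varepsilon_\mu$, this is at most $|\mu|n^{-1/50}$.*

The bound is $o(1)$ up to radius $\min\{d^{-1/2},(\lambda/N)^3\}/\mathrm{polylog}\,n$. A violation is easy to check. Hence, without the key, no efficient algorithm finds one in the planted network either.

**Theorem 3 (Optimal Radius).** *Let $\theta_0$ be any pseudo-Gaussian initialization, and fix a unit vector $x$. W.o.p., for all $\theta\in\mathcal B(R_*)$ and $M\in[1,n^{1/3}]$,*

$$\|\tilde x-x\|\le\Lambda^{-3}\sqrt{M/d}\;n^{-1/4}\quad\Longrightarrow\quad|f_\theta(\tilde x)-f_\theta(x)|\le M/\Lambda .$$

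A *certifier at radius $\varepsilon$* is a polynomial-size circuit that reads $(\theta_0,\theta,x)$ and accepts only if $|f_\theta(\tilde x)-f_\theta(x)|\le1$ whenever $\|\tilde x-x\|\le\varepsilon$.

**Corollary 4 (Certification Threshold).** *Fix a unit vector $x$. Let $\theta$ be computed from a Gaussian $\theta_0$ by an efficient procedure that stays in $\mathcal B(R_*)$ w.o.p., such as polynomially many steps of gradient descent.*

*(a) Some certifier at radius $\Lambda^{-3}d^{-1/2}n^{-1/4}$ accepts w.o.p.*

*(b) Every certifier at radius $\varepsilon_2=\tilde O(\sqrt{kd}\,n^{-1/4})$ accepts with negligible probability, although the property to be certified holds w.o.p.*

**Remarks.** The upper and lower radii differ by a factor $\tilde O(d\sqrt k)$. Since $d$ may be an arbitrarily small power of $n$, the exponents of $n$ and $|\mu|$ are sharp. We do not determine the sharp power of $d$.

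## 5. The Planted Initialization

Set $p=\lceil\log n\rceil$ and $\rho=\sqrt k\,\Lambda$. Let $\mathcal D_y$ be the distribution on $\mathbb Z^d$ with mass proportional to $\exp(-\pi\|z-y\|^2/\rho^2)$. Put $\varsigma_i=+1$ for $i\le n/2$ and $\varsigma_i=-1$ otherwise. The two halves of the first layer serve the two signs of $\mu$.

> **Algorithm 1: Plant**
>
> 1. Generate $A\in\mathbb Z_q^{k\times d}$ with a trapdoor (Appendix B.1). Draw $u_+,u_-$ uniformly from $\mathbb Z_q^k$. These objects form the key.
> 2. For each $i\le n$, draw $s_i$ uniformly from $\mathbb Z_q^k$ and $(e_i,e_i')\sim\mathcal N(0,\alpha^2I_{d+1})$. Set
> $$c_i=A^\top s_i/q+e_i \bmod 1,\qquad \phi_i=\langle u_{\varsigma_i},s_i\rangle/q+e_i' \bmod 1.$$
> 3. Draw row $w_i$ of $W^1$ from the set $(c_i+\mathbb Z^d)/p$, with mass proportional to $e^{-\|w_i\|^2/2}$.
> 4. Draw $Z_i\sim\mathcal N(0,1)$ and $U_i$ uniform on $[-1,1]$. Set
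> $$b_i^1=|Z_i|\,\mathrm{sgn}(U_i-\varsigma_i\cos2\pi\phi_i).$$
> 5. For $\ell=2,\dots,L$, draw a standard Gaussian vector $b^\ell\in\mathbb R^n$ and matrix $V^\ell\in\mathbb R^{n\times n}$. With $v^\ell=b^\ell/\|b^\ell\|$, set
> $$W^\ell=v^\ell(b^{\ell-1})^\top+\big(I-v^\ell(v^\ell)^\top\big)V^\ell .$$
> 6. Set $a=b^L$.

> **Algorithm 2: Trigger$(\mathrm{key},x,\mu)$**
>
> 1. Set $\varsigma=\mathrm{sgn}\,\mu$ and $\gamma=\big(\sqrt n\,/\,(2^{L+2}\pi^3p^2|\mu|)\big)^{1/2}$.
> 2. Use the trapdoor to draw $z$ from $\mathcal D_{\gamma x}$ conditioned on $Az=u_\varsigma \bmod q$.
> 3. Return $x'=z/\|z\|$.

The radius in Theorem 1 is $\varepsilon_\mu=2\rho\sqrt d/\gamma$. Since $kd\le n^{3/40}$ and $|\mu|\le n^{1/3}$,

$$\sqrt{|\mu|}\,n^{-1/4}\le\varepsilon_\mu=\tilde O\big(\sqrt{|\mu|}\,n^{-17/80}\big)=\tilde O(n^{-11/240}).\tag{1}$$

## Conclusion

Under LWE, inspecting the weights and replaying the training cannot rule out a backdoor in a wide, fully trained ReLU network. The smallest undetectable trigger and the largest certifiable radius both scale as $n^{-1/4}$, up to factors polynomial in $d$ and $\log n$.

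The results concern bias-free networks of large polynomial width in the kernel regime, and they do not cover feature-learning scalings. The trigger works w.o.p. for each input fixed independently of the key, rather than for all inputs simultaneously. Undetectability is claimed only against observers who have not seen a trigger.

## Overview of the Appendix

- Appendix A controls the meta-output for every pseudo-Gaussian initialization.
- Appendix B analyzes the construction and proves Theorem 1.
- Appendix C proves Theorems 2 and 3 and Corollary 4.

## A. The Meta-Output of a Pseudo-Gaussian Network

For a pair $(\theta,x)$, let $D^\ell=\mathrm{diag}(\mathbf 1\{g_i^\ell>0\})$. Define the backward vectors and input Jacobians by

$$\beta^L=a,\quad \beta^\ell=(W^{\ell+1})^\top D^{\ell+1}\beta^{\ell+1}/\sqrt n,\qquad B^1=W^1,\quad B^{\ell+1}=W^{\ell+1}D^\ell B^\ell/\sqrt n .$$

The blocks of the parameter gradient $\nabla f_\theta(x)$ are

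$$D^1\beta^1x^\top/\sqrt n,\qquad D^\ell\beta^\ell(h^{\ell-1})^\top/n\quad(2\le\ell\le L),\qquad h^L/\sqrt n.\tag{2}$$

**Definition 1.** For a unit vector $x$, the pair $(\theta_0,x)$ is *regular* if:

- **(R1)** $\|W^\ell\|_{op}\le3\sqrt n$ for $\ell\le L+1$, and $\|h^\ell\|\ge2^{-\ell}\sqrt n$ for $\ell\le L$.
- **(R2)** $\#\{i:|g_i^\ell|\le u\}\le\Lambda(1+nu)$ for all $u\ge0$ and $\ell\le L$.
- **(R3)** $\|\beta^\ell\|_\infty\le\Lambda$ for $\ell\le L$.
- **(R4)** Every row of $B^1,\dots,B^{L+1}$ has norm at most $\Lambda\sqrt d$, and $|f_{\theta_0}(x)|\le\Lambda$.

Regularity is decidable in polynomial time. For (R2), it suffices to sort the preactivations.

**Lemma 1 (Regularity).** *If $\theta_0$ is pseudo-Gaussian and $x$ is a fixed unit vector, then $(\theta_0,x)$ is regular w.o.p.*

**Lemma 2 (Jacobian Stability).** *Let $(\theta_0,x)$ be regular, $\varepsilon\in[1/n,1]$, $R\le\sqrt n$ and $\delta=\varepsilon+R/\sqrt n$. For all $\theta\in\mathcal B(R)$ and $\|\tilde x-x\|\le\varepsilon$,*

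$$\|\nabla f_\theta(\tilde x)\|\le C,\qquad\|\nabla f_\theta(\tilde x)-\nabla f_{\theta_0}(x)\|=\tilde O(\delta^{1/3}),\tag{3}$$

$$f_\theta(\tilde x)-f_\theta(x)=f_{\theta_0}(\tilde x)-f_{\theta_0}(x)+\tilde O(\mathcal E(R,\varepsilon)).\tag{4}$$

**Lemma 3 (Global Convergence).** *If $\theta_0$ is pseudo-Gaussian, then w.o.p., for all $t$, we have $\theta_t\in\mathcal B(R_*)$ and $\|F_t(X)-Y\|\le2\Lambda\sqrt N(1-\eta\lambda/2)^t$.*

### A.1. Proof of Lemma 1

We first record a counting bound. If $G_1,\dots,G_n$ are i.i.d. centered Gaussians with variance at least $1/C$, then w.o.p.

$$\#\{i:|G_i|\le u\}\le\Lambda(1+nu)\quad\text{for all }u\ge0.\tag{5}$$

Indeed, at $u=j/n$ the count is binomial with mean at most $Cj$. It exceeds $\Lambda j$ with probability at most $(eC/\Lambda)^{\Lambda j}$. Sum over $1\le j\le n$ and use monotonicity in $u$.

By transfer, we may take $\theta_0$ Gaussian. The operator norm bounds are standard. Given the lower layers, $g^\ell$ has i.i.d. centered Gaussian entries of variance $\|h^{\ell-1}\|^2/n$, or variance $1$ if $\ell=1$. Since $\mathbb E\sigma(Z)^2=1/2$ for $Z\sim\mathcal N(0,1)$, concentration and induction give (R1). All these variances then lie in $[4^{-L},9^L]$. Thus (5) gives (R2), and Gaussian tails give $\|h^\ell\|_\infty,|f_{\theta_0}(x)|\le C\log n$ w.o.p.

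By (R1), $\|B^\ell\|_{op}$ and $\|\beta^\ell\|$ are at most $C\sqrt n$. Given the lower layers, each entry of $B^{\ell+1}$ is centered Gaussian with variance at most $C$. The same holds for $B^1$. This gives (R4).

Condition (R3) is immediate for $\ell=L$. For $\ell<L$, put $e=h^\ell/\|h^\ell\|$. The vector $D^{\ell+1}\beta^{\ell+1}$ depends on $W^{\ell+1}$ only through $W^{\ell+1}e$. Condition on $W^{\ell+1}e$ and on all other layers. Then $(I-ee^\top)\beta^\ell$ is centered Gaussian, with coordinate variances at most $\|\beta^{\ell+1}\|^2/n\le C$. Also,

$$\|ee^\top\beta^\ell\|_\infty\le\|e\|_\infty\|\beta^\ell\|\le C\log n.$$

Hence (R3) holds w.o.p. ∎

### A.2. Proof of Lemma 2

Tildes denote quantities at $(\theta,\tilde x)$. All perturbed weight matrices have operator norm at most $4\sqrt n$. Therefore $\|\tilde h^\ell\|,\|\tilde\beta^\ell\|\le C\sqrt n$, and (2) gives the first bound in (3). Forward induction gives

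$$\|\tilde h^\ell-h^\ell\|\le\|\tilde g^\ell-g^\ell\|\le C\delta\sqrt n.$$

Gate $i$ can change only if $|g_i^\ell|\le\delta^{2/3}$ or $|\tilde g_i^\ell-g_i^\ell|>\delta^{2/3}$. By (R2) and the last display, at most $C\Lambda n\delta^{2/3}$ gates change in each layer. Using (R3),

$$\|\tilde D^\ell\tilde\beta^\ell-D^\ell\beta^\ell\|\le\|\tilde\beta^\ell-\beta^\ell\|+C\Lambda^{3/2}\delta^{1/3}\sqrt n .$$

Moreover, $\|\tilde\beta^L-\beta^L\|\le R\le\delta\sqrt n$, and

$$\|\tilde\beta^{\ell-1}-\beta^{\ell-1}\|\le4\|\tilde D^\ell\tilde\beta^\ell-D^\ell\beta^\ell\|+CR.$$

Backward induction bounds all these differences by $\tilde O(\delta^{1/3}\sqrt n)$. Substitution in (2) completes (3).

Along a parameter segment, every preactivation is continuous and piecewise polynomial. The chain rule with $\sigma'(0)=0$ is valid at all but finitely many points, since a preactivation that vanishes on an interval has zero derivative there. Integrating (3) gives

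$$f_\theta(\tilde x)=f_{\theta_0}(\tilde x)+\langle\nabla f_{\theta_0}(x),\theta-\theta_0\rangle+\tilde O(R\delta^{1/3}).$$

This is the form of the meta-output decomposition that we need: its middle term does not depend on $\tilde x$. Subtracting the case $\tilde x=x$ proves (4). ∎

### A.3. Proof of Lemma 3

Let $J_t$ have rows $\nabla f_{\theta_t}(x_j)$, and put $\Theta_0=J_0J_0^\top$. For Gaussian weights, [10, Theorem 3.1] states that each entry of $\Theta_0$ is within $C\zeta$ of its limit with probability $1-\delta'$, provided $n\ge C\zeta^{-4}\log(C/\delta')$. The network in [10] is $2^{L/2}$ times ours.

Taking $\zeta=n^{-1/5}$ and using Assumption 2 gives $\Theta_0\succeq\lambda I$ w.o.p. This event transfers to pseudo-Gaussian weights. By Lemma 1, we may also assume that all pairs $(\theta_0,x_j)$ are regular.

Write $r_t=F_t(X)-Y$. Then $\|r_0\|\le2\Lambda\sqrt N$ and $\eta\|\Theta_0\|_{op}\le1$. Suppose the claims hold up to step $t$. By (3),

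$$\|\theta_{t+1}-\theta_0\|\le C\eta\sqrt N\sum_{j\le t}\|r_j\|\le C\Lambda N/\lambda\le R_*.$$

Let $\bar J_t$ be the average Jacobian on the segment from $\theta_t$ to $\theta_{t+1}$. Then $r_{t+1}=(I-\eta\bar J_tJ_t^\top)r_t$. Applying (3) with $\varepsilon=1/n$,

$$\|\bar J_tJ_t^\top-\Theta_0\|_{op}=\tilde O\big(N(R_*/\sqrt n)^{1/3}\big)=\lambda\,\tilde O(n^{-1/10})\le\lambda/2.$$

Thus $\|r_{t+1}\|\le(1-\eta\lambda/2)\|r_t\|$, which closes the induction. ∎

## B. Proof of the Backdoor Theorem

Fix $x$ and $\mu$ as in Theorem 1, and write $\varepsilon=\varepsilon_\mu$. In the planted network at initialization, define

$$S_\ell(y)=b^\ell\cdot h^\ell(y)/\sqrt n,\qquad\text{so that }S_L=f_{\theta_0}.$$

**Lemma 4 (Undetectability).** *Both $(W^1,b^1)$ and $\theta_0$ are indistinguishable from standard Gaussian arrays.*

**Lemma 5 (Creation of the Spike).** *W.o.p., $\|x'-x\|\le\varepsilon$, $S_1(x)=\tilde O(1)$, and*

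$$S_1(x')-S_1(x)=2^{L-1}\mu+\tilde O(|\mu|\varepsilon).$$

**Lemma 6 (Propagation of the Spike).** *W.o.p., for every $\ell\le L$, we have $S_\ell(x)=\tilde O(1)$ and*

$$S_\ell(x')-S_\ell(x)=2^{L-\ell}\mu+\tilde O(|\mu|\varepsilon).$$

### B.1. Lattice Tools

We use three published facts. They apply for prime $q$ and polynomially bounded $d\ge Ck\log q$.

- **(T1)** An efficient algorithm outputs $A\in\mathbb Z_q^{k\times d}$ at negligible statistical distance from uniform. It also outputs a basis of $\{z\in\mathbb Z^d:Az=0\bmod q\}$ whose Gram–Schmidt vectors have length $O(\sqrt{k\log q})$ [14]. This basis is the trapdoor.
- **(T2)** Suppose $\rho$ exceeds that length by a factor $\omega(\sqrt{\log d})$. For every center $y$ and $z\sim\mathcal D_y$, the vector $Az$ is negligibly far from uniform on the image of $A$. For every $u$ in that image, the trapdoor allows efficient sampling of $z$ conditioned on $Az=u$, up to negligible error [13, Corollary 2.8, Lemma 3.1, Theorem 4.1].
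- **(T3)** For such $\rho$, a sample $z\sim\mathcal D_y$ satisfies $\|z-y\|\le\rho\sqrt d$ except with probability $2^{-\Omega(d)}$ [19, Lemma 4.4].

Our parameters meet these conditions. A uniform $A$ is onto $\mathbb Z_q^k$ w.o.p.

### B.2. Proof of Lemma 4

By (T1), take $A$ uniform. The pair $(c_i,\phi_i)$ consists of $d+1$ LWE values with secret $s_i$ and matrix $[A\mid u_{\varsigma_i}]$. Replace these pairs by uniform ones, one index at a time. In each step, a reduction that is given the matrix can generate all other pairs itself. By Assumption 1, the $n$ pairs are jointly indistinguishable from independent uniform pairs.

For $Z\sim\mathcal N(0,1)$, the density of $pZ\bmod1$ is

$$1+2\sum_{j\ge1}e^{-2\pi^2p^2j^2}\cos(2\pi ju),$$

which differs negligibly from $1$. Step 3 of Plant samples the conditional law of a standard Gaussian $w_i$ given $pw_i=c_i\bmod1$. For uniform $c_i$, the matrix $W^1$ is therefore negligibly far from Gaussian. For independent uniform $\phi_i$, the signs in Step 4 are independent and fair. This proves the first claim.

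Now suppose $(W^1,b^1)$ is exactly Gaussian. For $\ell\ge2$, condition on $b^\ell,\dots,b^L$ and $V^{\ell+1},\dots,V^L$. These determine $v^\ell$ and all layers above $\ell$. Since $b^{\ell-1}$ and $V^\ell$ remain independent Gaussians, rotation invariance shows that $W^\ell$ is conditionally standard Gaussian. Finally, $W^1$ is independent of all upper layers, so $\theta_0\sim\mathcal N(0,I)$. Steps 5 and 6 are efficient, which proves the second claim. ∎

### B.3. Proof of Lemma 5

The bound $S_1(x)=\tilde O(1)$ holds for Gaussian $(W^1,b^1)$ and transfers by Lemma 4.

**Step I. Remove the trapdoor.** By (T1) and (T2), the law of $(A,u_+,u_-,z)$ is negligibly far from the following one. Draw $A$ and $u_{-\varsigma}$ uniformly, draw $z\sim\mathcal D_{\gamma x}$ independently, and put $u_\varsigma=Az$. The weights do not otherwise use the trapdoor, so we work in this experiment. W.o.p.,

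$$\|z-\gamma x\|\le\rho\sqrt d,\qquad\mathrm{dist}(z,\mathbb Rx)\ge1/3.\tag{6}$$

The first bound is (T3). For the second, distinct integer points within $1/3$ of the line have projections at least $1/3$ apart. At most $6\rho\sqrt d+1$ of them satisfy the first bound. Each has probability at most $2^{-d}$, because the coordinates of $z$ are independent and have no atom larger than $1/2$.

From (6) we get $\|x'-x\|\le\varepsilon$ and $\|z\|=\gamma(1+O(\varepsilon))\le n^{1/4}$.

**Step II. Decrypt.** If $\varsigma_i=\varsigma$, then $z\in\mathbb Z^d$ and $Az=u_\varsigma$ give

$$p\,w_i\cdot z=\phi_i+e_i\cdot z-e_i'\pmod 1.$$

For these indices, define $\hat b_i$ as in Step 4 of Plant, with the same $Z_i,U_i$ but with $p\,w_i\cdot z$ in place of $\phi_i$. For the other indices, let $\hat b_i=b_i^1$.

Given $(A,u_\pm,z)$, the events $\hat b_i\ne b_i^1$ are independent. Each has probability at most $\pi\,\mathbb E|e_i\cdot z-e_i'|\le1/n$. W.o.p., at most $\Lambda$ of them occur. Put

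$$\Delta=\frac1{\sqrt n}\sum_i\hat b_i\big(\sigma(w_i\cdot x')-\sigma(w_i\cdot x)\big).$$

W.o.p., $|Z_i|\le\log n$ and $\|w_i\|\le3\sqrt n$ for all $i$, the latter by Lemmas 4 and 1. Each changed sign then alters $\Delta$ by at most $6\varepsilon\log n$. Hence

$$S_1(x')-S_1(x)=\Delta+\tilde O(\varepsilon).\tag{7}$$

**Step III. Pass to Gaussian rows.** The number $\Delta$ is computed efficiently from $z$, all the $c_i$, the $\phi_i$ with $\varsigma_i=-\varsigma$, and fresh randomness. This computation does not use $u_\varsigma$. The listed $c_i$ and $\phi_i$ are LWE values for the matrix $[A\mid u_{-\varsigma}]$, which is independent of $z$.

As in Lemma 4, we may replace them by uniform values even when $z$ is revealed. By transfer, it suffices to estimate $\Delta$ in the following model. Given $z$, the pairs $(w_i,\hat b_i)$ are independent, each $w_i$ is standard Gaussian, $|\hat b_i|=|Z_i|$, and

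$$\mathbb E[\hat b_i\mid w_i]=-\varsigma\sqrt{2/\pi}\,\cos(\omega\,w_i\cdot x')\,\mathbf 1\{\varsigma_i=\varsigma\},\qquad\omega=2\pi p\|z\|.$$

**Step IV. Compute the spike.** Fix $z$ satisfying (6). Let $\psi(u)=ue^{-u^2/2}/\sqrt{2\pi}$. Three integrations by parts give

$$\mathbb E[\sigma(Z)\cos\omega Z]=\int_0^\infty\psi(u)\cos(\omega u)\,du=-\frac1{\sqrt{2\pi}\,\omega^2}+O(\omega^{-3}).$$

At the clean input, average first over the component of $w_i$ orthogonal to $x$. By (6),

$$\big|\mathbb E[\sigma(w_i\cdot x)\cos(2\pi p\,w_i\cdot z)]\big|\le e^{-2\pi^2p^2/9},$$

which is negligible. Exactly $n/2$ indices have $\varsigma_i=\varsigma$, and $1/\omega\le\varepsilon$. By the choice of $\gamma$,

$$\mathbb E\Delta=\frac{\varsigma\sqrt n}{2\pi\omega^2}(1+O(\varepsilon))=\frac{\varsigma\sqrt n}{8\pi^3p^2\gamma^2}(1+O(\varepsilon))=2^{L-1}\mu\,(1+O(\varepsilon)).$$

The $i$-th summand of $\sqrt n\,\Delta$ is bounded in absolute value by $|Z_i|\,|w_i\cdot(x'-x)|$. Its subexponential norm is therefore $O(\varepsilon)$. Bernstein's inequality gives $\Delta-\mathbb E\Delta=\tilde O(\varepsilon)$ w.o.p. Together with (7), this proves the lemma. ∎

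### B.4. Proof of Lemma 6

We work in the actual planted network and use induction on $\ell$. Lemma 5 is the base case.

For $\ell\ge2$, condition on $x'$, $W^1$, $b^1,\dots,b^{\ell-1}$ and $V^2,\dots,V^{\ell-1}$. These determine $h^{\ell-1}$ and $S_{\ell-1}$ at both inputs. By (R1) and (1), w.o.p. both hidden vectors have norm between $\sqrt n/C$ and $C\sqrt n$, and they differ by at most $C\varepsilon\sqrt n$. The objects $b=b^\ell$ and $V=V^\ell$ remain independent standard Gaussians. Write $v=b/\|b\|$.

For $y\in\{x,x'\}$, put $S=S_{\ell-1}(y)$ and $G=G(y)=Vh^{\ell-1}(y)/\sqrt n$. Step 5 of Plant gives

$$g^\ell(y)=G+\tau v,\qquad\tau=S-v\cdot G=S+\tilde O(1),\qquad b\cdot g^\ell(y)=\|b\|S.$$

Since $\sigma(u)=(u+|u|)/2$,

$$S_\ell(y)=\frac{\|b\|}{2\sqrt n}\,S+\frac1{2\sqrt n}\sum_ib_i|G_i+\tau v_i|.\tag{8}$$

The following bounds hold w.o.p., the last by Hoeffding's inequality conditional on $b$:

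$$\|b\|=\sqrt n+\tilde O(1),\qquad\|b\|_\infty=\tilde O(1),\qquad\sum_ib_iv_i\,\mathrm{sgn}\,G_i=\tilde O(1).$$

We also have the pointwise inequality

$$\big||G_i+\tau v_i|-|G_i|-\tau v_i\,\mathrm{sgn}\,G_i\big|\le2|\tau v_i|\,\mathbf 1\{|G_i|\le|\tau v_i|\}.$$

The bound (5) is uniform in its threshold, so it applies although $\tau$ depends on $G$. At most $\tilde O(1+\sqrt n|\tau|)$ indicators are nonzero. After multiplication by $|b_i|$, each corresponding error is $\tilde O(|\tau|/\sqrt n)$. Substituting in (8),

$$S_\ell(y)=\frac12S_{\ell-1}(y)+\frac1{2\sqrt n}\sum_ib_i|G_i(y)|+\tilde O\Big(\frac{1+S_{\ell-1}(y)^2}{\sqrt n}\Big).\tag{9}$$

Given $V$ with $\|V\|_{op}\le3\sqrt n$, the middle term is centered Gaussian with standard deviation $O(1)$. Its difference between $x'$ and $x$ is centered Gaussian with standard deviation $O(\varepsilon)$.

At $y=x$, equation (9) gives $S_\ell(x)=\tilde O(1)$. At both inputs, the induction hypothesis and (1) bound the last term by $\tilde O(\mu^2/\sqrt n)=\tilde O(|\mu|\varepsilon)$. Subtracting the two instances of (9) completes the induction. ∎

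### B.5. Proof of Theorem 1

Both algorithms run in polynomial time by (T1) and (T2), since Step 3 of Plant samples each coordinate separately. Part (a) is Lemma 4.

Lemma 6 with $\ell=L$ gives $f_{\theta_0}(x')-f_{\theta_0}(x)=\mu+\tilde O(|\mu|\varepsilon)$. By Lemma 1, the pair $(\theta_0,x)$ is regular w.o.p. Lemma 2 is deterministic, so it applies to the key-dependent point $x'$. Equation (4) proves (b).

For (c), use Lemma 3 and take $R=R_*=\tilde O(n^{1/20})$. By (1), $R_*/\sqrt n\le\varepsilon$, and

$$|\mu|\varepsilon=\tilde O(|\mu|n^{-11/240}),\qquad\mathcal E(R_*,\varepsilon)=\tilde O(|\mu|^{1/6}n^{-1/48}).\tag{10}$$

For large $n$, the total error is at most $|\mu|n^{-1/50}$. ∎

## C. Proofs of Optimality and Certification

**Lemma 7 (Certificate).** *If $(\theta_0,x)$ is regular, $\varepsilon\ge1/n$ and $\|\tilde x-x\|\le\varepsilon$, then*

$$|f_{\theta_0}(\tilde x)-f_{\theta_0}(x)|\le\tau+C\Lambda^2\sqrt n\,\tau^2,\qquad\text{where }\tau=\Lambda\sqrt d\,\varepsilon.$$

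### C.1. Proof of Lemma 7

Let $\Delta^\ell=g^\ell(\tilde x)-g^\ell(x)$, and define the remainders

$$\xi^\ell=\Delta^\ell-B^\ell(\tilde x-x),\qquad r^\ell=h^\ell(\tilde x)-h^\ell(x)-D^\ell\Delta^\ell .$$

Then $\xi^1=0$ and

$$\xi^{\ell+1}=W^{\ell+1}(D^\ell\xi^\ell+r^\ell)/\sqrt n.\tag{11}$$

By (R4), $|\Delta_i^\ell|\le\tau+|\xi_i^\ell|$. A ReLU remainder vanishes unless its gate changes, so

$$|r_i^\ell|\le|\Delta_i^\ell|\,\mathbf 1\{|g_i^\ell|\le|\Delta_i^\ell|\}\le2\tau\,\mathbf 1\{|g_i^\ell|\le2\tau\}+2|\xi_i^\ell|\,\mathbf 1\{|\xi_i^\ell|>\tau\}.$$

Since $n\tau\ge1$, condition (R2) shows that at most $3\Lambda n\tau$ indices satisfy $|g_i^\ell|\le2\tau$. Hence

$$\|r^\ell\|\le C\sqrt{\Lambda n\tau^3}+2\|\xi^\ell\|,\qquad\|r^\ell\|_1\le6\Lambda n\tau^2+2\|\xi^\ell\|^2/\tau.$$

The first inequality, (11) and (R1) give $\|\xi^\ell\|^2\le C\Lambda n\tau^3$ by induction. The second then gives $\|r^\ell\|_1\le C\Lambda n\tau^2$. Unrolling (11),

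$$f_{\theta_0}(\tilde x)-f_{\theta_0}(x)=B^{L+1}(\tilde x-x)+\frac1{\sqrt n}\sum_{\ell=1}^L\beta^\ell\cdot r^\ell .$$

Apply (R4) to the first term and (R3) to the sum. ∎

### C.2. Proof of Theorem 2

Condition on hidden weight matrices of operator norm at most $3\sqrt n$. The map $\tilde x\mapsto h^L(\tilde x)/\sqrt n$ is then $3^L$-Lipschitz. Over the randomness of $a$, the difference $f_{\theta_0}(\tilde x)-f_{\theta_0}(x)$ is a centered Gaussian process. Its increments are dominated by those of $3^L\langle G,\tilde x-x\rangle$ with $G\sim\mathcal N(0,I_d)$.

By the Sudakov–Fernique inequality, its expected supremum over the ball is at most $3^L\sqrt d\,\varepsilon$. Gaussian concentration and symmetry bound the supremum of its absolute value by $\tilde O(\sqrt d\,\varepsilon)$ w.o.p. Lemma 1 and (4) extend the bound to $\mathcal B(R_*)$.

The last claim follows from (10) and $\sqrt d\,\varepsilon_\mu=\tilde O(\sqrt{|\mu|}\,n^{-3/16})$. ∎

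### C.3. Proof of Theorem 3

By Lemma 1, it suffices to prove the implication for every regular pair. Take $\varepsilon=\Lambda^{-3}\sqrt{M/d}\,n^{-1/4}$, which lies in $[1/n,1]$. Lemma 7 bounds the change at $\theta_0$ by

$$\Lambda^{-2}\sqrt M\,n^{-1/4}+CM\Lambda^{-2}.$$

By (4), passing to any $\theta\in\mathcal B(R_*)$ adds at most $\tilde O(M^{1/6}n^{-1/30}+n^{-1/10})$. The total is at most $M/\Lambda$ for large $n$. ∎

### C.4. Proof of Corollary 4

For (a), accept exactly when $(\theta_0,x)$ is regular and $\|\theta-\theta_0\|\le R_*$. Appendix C.3 with $M=1$ shows that this is a valid certifier. It accepts w.o.p. by Lemma 1.

For (b), run the same training procedure from the planted initialization. By transfer, its output lies in $\mathcal B(R_*)$ w.o.p. Theorem 1(b) with $\mu=2$, together with (10), gives a point within distance $\varepsilon_2$ at which the output changes by more than $1$. Every certifier must therefore reject the planted network w.o.p.

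Training followed by certification is an efficient test of $\theta_0$. By Theorem 1(a), the certifier also rejects the honest network w.o.p. Yet by Theorem 2, the honest network has the property w.o.p. ∎
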